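# A SHORT PROOF OF THE EXCESS TRANSFER RISK BOUND FOR KERNEL-BASED META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A meta-learned kernel representation and initial function can be adapted to a new task by gradient descent. The main theorem of *Learned Shared Space for Kernel-Based Meta-Learning* bounds the excess transfer risk of this procedure at every adaptation depth. Its proof uses bounded differences, tail integration for a dependent product, a union bound for Rademacher classes, and the matrix Khintchine inequality. We give a short, self-contained proof that needs none of them. Within a task, we delete one observation from the sample covariance, after which second moments suffice. Across tasks, one expansion of a sum with random signs handles the matrix, vector, and scalar terms. The assumptions are unchanged, every term of our bound is at most the original one, and the logarithmic factor in the support size disappears.

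## 1 INTRODUCTION

The risk of a meta-learner reflects two levels of sampling: finitely many training tasks, and finitely many observations of the new task. Anonymous (2027), henceforth the source paper, analyzes both for least-squares gradient descent in a space spanned by learned inducing points. Its main result, Theorem 3, is a uniform excess transfer risk bound with terms proportional to $1/T$, $T$, and $T^2$, where $T$ is the adaptation depth. Its stopping rule and final rates are deduced from this bound.

Two steps account for most of the original proof. Within a task, a covariance deviation multiplies the squared norm of the iterate, and both depend on the same sample. The source paper separates them through an exponential tail bound and a truncated integral. Across tasks, it controls a Rademacher complexity at each point of a net and then passes to the union of these classes.

This note simplifies both steps.

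1. **Within a task.** Once label noise is averaged out, the squared distance of the iterate from the population minimizer is bounded by a sum of terms that each involve at most one input. Only the upper deviation of the population covariance over the sample covariance matters, and deleting that input can only increase it. After the deletion the two factors are independent.
2. **Across tasks.** We maximize over the initial head first. This leaves finite maxima of signed sums with bounded summands. Their even moments are dominated, term by term, by those of a scalar sum of signs.

## 2 RELATED WORK

**Transfer risk bounds.** The separation of within-task and across-task errors appears in Maurer (2009) and Denevi et al. (2018), and Falk et al. (2022) give a transfer bound for learned kernels. These works adapt by ridge regression. The only earlier proof we know of the theorem considered here is in the source paper. We retain its risk decomposition, its net, its quadratic expression for the adapted loss, and its optimization argument, and we prove each of these steps.

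**Elementary analyses of least squares and gradient descent.** Mourtada & Rosasco (2022) replace matrix concentration by exchangeability for well-specified ridge regression. Lei & Ying (2020) and Schliserman & Koren (2022) analyze gradient methods by replacing or deleting an observation and comparing trajectories. Our deletion step is in the same spirit, but it acts only on the covariance, so no second trajectory is needed. The distance inequality we use for the iterates is standard in smooth convex optimization.

**Matrix sums with random signs.** Oliveira (2010) and Tropp (2016) give accessible proofs of Khintchine-type inequalities with a matrix variance parameter. We need only the easier estimate in terms of the largest summand. Our Lemma A.1 is not new. It combines the classical even-moment expansion, whose use for trace classes goes back to Tomczak-Jaegermann (1974), with the usual exponential bound for a finite maximum (Massart, 2000). The symmetrization step is also standard (Bartlett & Mendelson, 2002).

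## 3 METHOD

We recall the parts of the source paper's method that enter its risk bounds. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. An exponent $T$ is a power, and $\top$ is transposition.

### 3.1 Features and adaptation

A representation $\vartheta=(\psi,Z,\theta)$ consists of a feature extractor $h_\psi$, $p$ inducing points $Z$, and a kernel $k_\theta$ whose diagonal is at most one. With $K_{ZZ}\succ0$, the whitened features are

$$\phi_\vartheta(x)=K_{ZZ}^{-1/2}k_\theta(Z,h_\psi(x))\in\mathbb R^p .$$

The Gram matrix of $Z$ and $h_\psi(x)$ has a nonnegative Schur complement, so $\|\phi_\vartheta(x)\|\le1$. We use no other property of the kernel.

We identify a head $\beta\in\mathbb R^p$ with the predictor $\phi_\vartheta^\top\beta$. For a support set $D=\{(X_i,Y_i)\}_{i=1}^n$, let $\Phi$ have rows $\phi_\vartheta(X_i)^\top$, let $Y_D$ be the label vector, and put

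$$H=\frac{\Phi^\top\Phi}{n},\qquad \widehat L_D(f)=\frac1{2n}\sum_{i=1}^n(f(X_i)-Y_i)^2 .$$

Then $\|H\|\le\operatorname{tr}H\le1$. Adaptation is the iteration

$$\beta_{t+1}=\beta_t-\frac\tau n\Phi^\top(\Phi\beta_t-Y_D).\tag{1}$$

Write $j_{\vartheta,\beta}(D)=\widehat L_D(\beta_T)$ for the support loss after $T$ steps from $\beta_0=\beta$.

### 3.2 Training and test tasks

Pre-training generates a sigma-field $\mathcal F_{\rm VI}$. Meta-training uses tasks $S_1,\dots,S_M$ with support sets $D_1,\dots,D_M$. It returns a representation $\widehat\vartheta$ and an initial head $\widehat\beta_0$, which may depend arbitrarily on all training data and algorithmic randomness. We write $\phi=\phi_{\widehat\vartheta}$.

A fresh task $S$ and its support set $D_S$, with inputs $X_S$ and labels $Y_S$, are independent of training. Let $\beta_{m,t}$ and $\beta_{S,t}$ be the iterates from $\widehat\beta_0$ on $D_m$ and $D_S$, and let $H_m$ and $H_S$ be the corresponding Hessians.

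The task has a regression function $f_S^*(x)=\mathbb E[Y\mid X=x,S]$, a query law $P_S$, and a loss $L_S(f)=\frac12\mathbb E_{P_S}(f(X)-Y)^2$. Let $\bar\beta_S$ be the minimum-norm head minimizing $L_S$, and set $r_S=f_S^*-\phi^\top\bar\beta_S$. Let $\mathcal G_S$ be generated by training, $S$, and $X_S$. Throughout, the support noise $\varepsilon=Y_S-f_S^*(X_S)$ satisfies

$$\mathbb E[\varepsilon\mid\mathcal G_S]=0,\qquad \mathbb E[\varepsilon\varepsilon^\top\mid\mathcal G_S]\preceq\sigma^2I_n.\tag{2}$$

As in the source paper, suprema and minimizers are taken to be measurable.

## 4 THEORY

We state the support-conditional bound first, for completeness, and then the uniform bound, which is our subject. Appendices B and C prove them.

### 4.1 Support-conditional excess transfer risk

Let $\lambda_i$ be the eigenvalues of $H_S$, and let $e_i$ be the coordinates of $\widehat\beta_0-\bar\beta_S$ in a corresponding orthonormal eigenbasis.

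**Theorem 1** (Theorem 2 of the source paper). *Suppose $0\le\tau\lambda_i\le1$ for all $i$. For every integer $T\ge0$,*

$$\begin{aligned}\mathbb E[L_S(\beta_{S,T})-L_S(f_S^*)\mid\mathcal G_S]\le{}&\frac12\|r_S\|_{L^2(P_S)}^2+\frac12\sum_{\lambda_i=0}e_i^2+\sum_{\lambda_i>0}(1-\tau\lambda_i)^{2T}e_i^2\\&+\frac{\|r_S(X_S)\|^2+\sigma^2}{n}\sum_{\lambda_i>0}\frac{[1-(1-\tau\lambda_i)^T]^2}{\lambda_i}.\end{aligned}$$

### 4.2 Uniform excess transfer risk

For the uniform bound, all expectations are conditional on $\mathcal F_{\rm VI}$. We use the following conditions from Appendix E of the source paper, including the hypotheses of its Lemmas 17 and 18.

- **(A1) Sampling.** The pairs $(S_1,D_1),\dots,(S_M,D_M),(S,D_S)$ are i.i.d. given $\mathcal F_{\rm VI}$. Given a task, its $n$ support observations are i.i.d. from its query law.
- **(A2) Boundedness.** We have $|Y|\le B_y$, $\|\widehat\beta_0\|\le R_0$, $\|\bar\beta_S\|\le B$, and $0<\tau\le1$.
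- **(A3) Representation class.** The representation $\widehat\vartheta$ lies in a metric space $(\mathcal V,d_{\mathcal V})$ that is fixed given $\mathcal F_{\rm VI}$. At the depth considered, $|j_{\vartheta,\beta}(D)-j_{\vartheta',\beta}(D)|\le L_{\mathcal V}d_{\mathcal V}(\vartheta,\vartheta')$ for all $\vartheta,\vartheta'\in\mathcal V$, all $D$, and all $\|\beta\|\le R_0$.
- **(A4) Training Hessians.** Every positive eigenvalue of every $H_m$ is at least a fixed $\mu>0$. We take $\mu\le1$, since $\|H_m\|\le1$.

Let $N$ be the internal covering number of $\mathcal V$ at radius $1/((1+L_{\mathcal V})\sqrt M)$. We assume $N<\infty$, as the bounds are otherwise trivial. With $E\ge1$ the training depth, define

$$\mathcal R^u(T)=\mathbb E[L_S(\beta_{S,T})-L_S(f_S^*)],\qquad \rho_p=\mathbb E\|r_S\|_{L^2(P_S)}^2,$$

$$\mathcal P=\frac{\mathbb E\,\frac1M\sum_m\|\widehat\beta_0-\beta_{m,E}\|^2}{[1-(1-\tau\mu)^E]^2},\qquad \mathcal A^*_{\rm sub}=\mathbb E\,\frac1M\sum_m\Big[\min_\beta\widehat L_{D_m}(\beta)-\widehat L_{D_m}(f^*_{S_m})\Big].$$

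**Theorem 2** (Uniform excess transfer risk). *Under (A1)–(A4), for every integer $T\ge1$,*

$$\mathcal R^u(T)\le\frac{A_1}{\tau T}+\frac{\tau T\rho_p}{\sqrt n}+\frac{\tau^2T^2\sigma^2}{n^{3/2}}+C_1,\tag{3}$$

*where*

$$A_1=\frac{R_0^2\sqrt{2\log(2p)}}{4e\sqrt M}+\frac{\mathcal P}{4e},$$

$$C_1=\mathcal A^*_{\rm sub}+(R_0+2B_y)^2\sqrt{\frac{\log N}{M}}+\frac{2+2R_0B_y}{\sqrt M}+\frac{(R_0+B)^2+B_y^2/2}{\sqrt n}.$$

The original statement contains the universal constant $C_K$ of the matrix Khintchine inequality $\mathbb E\|\sum_m\omega_mQ_m\|\le C_K\sqrt{\log(2p)}\,\|\sum_mQ_m^2\|^{1/2}$, for symmetric $p\times p$ matrices and independent uniform signs. We do not use that inequality. We only note that its case $p=M=1$ forces $C_K\ge1$.

**Corollary 3** (Theorem 3 of the source paper). *Under (A1)–(A4), with $\sigma^2>0$, for every integer $T\ge1$,*

$$\mathcal R^u(T)\le\frac{A'}{\tau T}+4(1+B_y^2)\sqrt{L_n}\left(\frac{\tau T\rho_p}{\sqrt n}+\frac{\tau^2T^2\sigma^2}{n^{3/2}}\right)+C_0,\tag{4}$$

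*where*

$$A'=\frac{C_KR_0^2\sqrt{\log(2p)}}{2e\sqrt M}+\frac{\mathcal P}{4e},\qquad L_n=1+\log\max\left\{1,\frac{n(B_y+B)^2}{\sigma^2}\right\},$$

$$C_0=\mathcal A^*_{\rm sub}+(R_0+2B_y)^2\sqrt{\frac{2\log N}{M}}+\frac{2+2R_0B_y}{\sqrt M}+\frac{(1+B_y^2)[1+(R_0+B)^2]}{\sqrt n}.$$

*Proof.* Term by term, $A_1\le A'$, $1\le4(1+B_y^2)\sqrt{L_n}$, and $C_1\le C_0$. □

The factor $\sqrt{L_n}$ in (4) comes from truncating a tail integral, a step that our proof does not have. The source paper's stopping rule and rates (its Corollaries 4 and 5) use the main theorem only through (4), so their derivations carry over unchanged.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** Our simplification concerns the two generalization terms of the uniform bound. The proofs of Theorem 1 and Lemma 6 are the source paper's arguments in compact form. We do not revisit its approximation result, Proposition 1, which bounds the residual for the final rates and plays no part in (4).

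**Conclusion.** The uniform excess transfer risk bound follows from second moments within a task and one elementary moment expansion across tasks. No concentration theorem is imported, and the resulting inequality is sharper than the original.

## REFERENCES

Anonymous. Learned shared space for kernel-based meta-learning. Submission to the *International Conference on Learning Representations*, 2027.

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Giulia Denevi, Carlo Ciliberto, Dimitris Stamos, and Massimiliano Pontil. Incremental learning-to-learn with statistical guarantees. In *Conference on Uncertainty in Artificial Intelligence*, 2018.

John I. T. Falk, Carlo Ciliberto, and Massimiliano Pontil. Implicit kernel meta-learning using kernel integral forms. In *Conference on Uncertainty in Artificial Intelligence*, 2022.

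Yunwen Lei and Yiming Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *International Conference on Machine Learning*, 2020.

Pascal Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9(2):245–303, 2000.

Andreas Maurer. Transfer bounds for linear feature learning. *Machine Learning*, 75:327–350, 2009.

Jaouad Mourtada and Lorenzo Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

Roberto I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15:203–212, 2010.

Matan Schliserman and Tomer Koren. Stability vs implicit bias of gradient methods on separable data and beyond. arXiv:2202.13441, 2022.

Nicole Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica*, 50:163–182, 1974.

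Joel A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.

## A PRELIMINARIES

### A.1 Coordinates on a fresh task

Fix the training outcome and the task $S$. Write $H=H_S$, $A=I-\tau H$, $r=r_S(X_S)$, and $\Sigma=\mathbb E_{P_S}[\phi(X)\phi(X)^\top]$. Since $\|\phi\|\le1$, we have $\|\Sigma\|\le\|\Sigma\|_F\le1$. The normal equations $\mathbb E_{P_S}[\phi(X)(Y-\phi(X)^\top\bar\beta_S)]=0$ and the definition of $f_S^*$ give

$$L_S(\bar\beta_S+w)=L_S(\bar\beta_S)+\tfrac12w^\top\Sigma w,\qquad L_S(\bar\beta_S)=L_S(f_S^*)+\tfrac12\|r_S\|^2_{L^2(P_S)}.\tag{5}$$

Put $w_t=\beta_{S,t}-\bar\beta_S$. Since $Y_S=\Phi\bar\beta_S+r+\varepsilon$, iteration (1) becomes

$$w_{t+1}=w_t-\frac\tau n\Phi^\top(\Phi w_t-r-\varepsilon).\tag{6}$$

Hence $w_T=A^Tw_0+G(r+\varepsilon)$, where $G=\frac\tau n\sum_{t<T}A^t\Phi^\top$. In both theorems $0\preceq A\preceq I$ and $\operatorname{tr}H\le1$, so

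$$\|G\|_F^2=\frac1n\operatorname{tr}\Big[\Big(\tau\sum_{t<T}A^t\Big)^2H\Big]\le\frac{\tau^2T^2}{n}.\tag{7}$$

### A.2 An auxiliary lemma

**Lemma A.1** (Maxima of signed sums). *Let $U_{l,m}$, for $l\le N$ and $m\le M$, be fixed real matrices of a common size, with $d$ columns and $\|U_{l,m}\|\le b$. For independent uniform signs $\omega_m$,*

$$\mathbb E\max_{l\le N}\Big\|\frac1M\sum_m\omega_mU_{l,m}\Big\|\le b\sqrt{\frac{2\log(2dN)}M}.$$

*Proof.* By scaling, take $b=1$. Put $V_l=\sum_m\omega_mU_{l,m}$. For every integer $s\ge0$,

$$\|V_l\|^{2s}\le\operatorname{tr}[(V_l^\top V_l)^s]=\sum_{m_1,\dots,m_{2s}}\omega_{m_1}\cdots\omega_{m_{2s}}\operatorname{tr}\big(U_{l,m_1}^\top U_{l,m_2}\cdots U_{l,m_{2s-1}}^\top U_{l,m_{2s}}\big).$$

Each trace on the right is at most $d$, and each product of signs has expectation $0$ or $1$. Therefore $\mathbb E\|V_l\|^{2s}\le d\,\mathbb E(\sum_m\omega_m)^{2s}$. Multiplying by $z^{2s}/(2s)!$ and summing gives $\mathbb E\cosh(z\|V_l\|)\le d(\cosh z)^M\le de^{Mz^2/2}$. By Jensen's inequality and $e^x\le2\cosh x$,

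$$\exp\big(z\,\mathbb E\max_l\|V_l\|\big)\le2dNe^{Mz^2/2}.$$

Take logarithms and set $z=\sqrt{2\log(2dN)/M}$. □

## B PROOF OF THE CONDITIONAL EXCESS TRANSFER RISK BOUND

*Proof of Theorem 1.* By (5), the excess loss is at most $\frac12\|r_S\|^2_{L^2(P_S)}+\frac12\|w_T\|^2$. The range of $G$ lies in the range of $H$, and $A$ is the identity on $\ker H$. Thus

$$\tfrac12\|w_T\|^2\le\tfrac12\sum_{\lambda_i=0}e_i^2+\sum_{\lambda_i>0}(1-\tau\lambda_i)^{2T}e_i^2+\|G(r+\varepsilon)\|^2.$$

By (2), the last term has conditional mean at most $(\|r\|^2+\sigma^2)\|G\|_F^2$. Summing the geometric series in (7) gives $\|G\|_F^2=\frac1n\sum_{\lambda_i>0}[1-(1-\tau\lambda_i)^T]^2/\lambda_i$. □

## C PROOF OF THE UNIFORM EXCESS TRANSFER RISK BOUND

Assume (A1)–(A4) and abbreviate $\widehat j=j_{\widehat\vartheta,\widehat\beta_0}$. By (A1), $\mathbb E\widehat L_{D_m}(f^*_{S_m})=\mathbb EL_S(f_S^*)$, so

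$$\begin{aligned}\mathcal R^u(T)={}&\underbrace{\mathbb E\big[L_S(\beta_{S,T})-\widehat j(D_S)\big]}_{\mathcal R_{\rm within}}+\underbrace{\mathbb E\Big[\widehat j(D_S)-\frac1M\sum_m\widehat j(D_m)\Big]}_{\mathcal R_{\rm across}}\\&+\underbrace{\mathbb E\,\frac1M\sum_m\Big[\widehat j(D_m)-\min_\beta\widehat L_{D_m}(\beta)\Big]}_{\mathcal O}+\mathcal A^*_{\rm sub}.\end{aligned}\tag{8}$$

**Lemma 4** (Within-task generalization).

$$\mathcal R_{\rm within}\le\frac1{\sqrt n}\left(\frac{B_y^2}2+(R_0+B)^2+\tau T\rho_p+\frac{\tau^2T^2\sigma^2}n\right).$$

*Proof.* Condition on training and on $S$, and use the notation of Appendix A.1.

*Expanding the gap.* Let $g=\Phi^\top(r+\varepsilon)/n$. By the normal equations, $g$ is an average of $n$ i.i.d. centered vectors. Each has second moment at most $2L_S(\bar\beta_S)\le2L_S(0)\le B_y^2$, so $\mathbb E\|g\|^2\le B_y^2/n$. We also have

$$\widehat L_{D_S}(\bar\beta_S+w)=\widehat L_{D_S}(\bar\beta_S)-g^\top w+\tfrac12w^\top Hw,\qquad\mathbb E\widehat L_{D_S}(\bar\beta_S)=L_S(\bar\beta_S).$$

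Subtract this from (5) and use $2g^\top w\le\sqrt n\|g\|^2+\|w\|^2/\sqrt n$ to obtain

$$\mathbb E\big[L_S(\beta_{S,T})-\widehat j(D_S)\big]=\mathbb E\big[g^\top w_T+\tfrac12w_T^\top(\Sigma-H)w_T\big]\le\frac{B_y^2}{2\sqrt n}+\mathbb E\big[W\|w_T\|^2\big].\tag{9}$$

Here $W=\frac12\big(n^{-1/2}+\max\{0,\lambda_{\max}(\Sigma-H)\}\big)$ is a nonnegative function of $X_S$.

*Bounding the iterate.* By (2), $u_t=\mathbb E[w_t\mid X_S]$ follows (6) with $\varepsilon=0$. Put $a=\Phi u_t-r$. Since $\tau\|\Phi\|^2\le n$,

$$\|u_{t+1}\|^2-\|u_t\|^2\le-\frac{2\tau}na^\top(a+r)+\frac\tau n\|a\|^2=\frac\tau n\big(\|r\|^2-\|a+r\|^2\big)\le\frac\tau n\|r\|^2.$$

Sum over $t<T$. As $w_T=u_T+G\varepsilon$ and $\|u_0\|\le R_0+B$, equations (2) and (7) give

$$\mathbb E\big[\|w_T\|^2\mid X_S\big]\le(R_0+B)^2+\frac{\tau T}n\sum_{i=1}^nr_S(X_i)^2+\frac{\tau^2T^2\sigma^2}n.\tag{10}$$

*Deleting one input.* For each $i$, dropping the positive semidefinite matrix $\phi(X_i)\phi(X_i)^\top$ from $nH$ gives

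$$n(\Sigma-H)\preceq\Sigma+\sum_{i'\ne i}\big(\Sigma-\phi(X_{i'})\phi(X_{i'})^\top\big).$$

The right side is independent of $X_i$. Its $n-1$ random summands are independent and centered, each with mean squared Frobenius norm at most $\mathbb E\|\phi(X)\|^4\le1$. Its own mean squared Frobenius norm is therefore at most $1+(n-1)=n$. By the Cauchy–Schwarz inequality,

$$\mathbb E[W\mid X_i]\le n^{-1/2}\qquad\text{for every }i.$$

Each term on the right of (10) is nonnegative and depends on at most one $X_i$. Multiplying (10) by $W$ and taking expectations thus yields

$$\mathbb E\big[W\|w_T\|^2\big]\le\frac1{\sqrt n}\left((R_0+B)^2+\tau T\|r_S\|^2_{L^2(P_S)}+\frac{\tau^2T^2\sigma^2}n\right).$$

Insert this in (9) and average over meta-training and $S$. □

**Lemma 5** (Across-task generalization).

$$\mathcal R_{\rm across}\le\frac{R_0^2\sqrt{2\log(2p)}}{4e\tau T\sqrt M}+(R_0+2B_y)^2\sqrt{\frac{\log N}M}+\frac{2+2R_0B_y}{\sqrt M}.$$

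*Proof.* *The adapted loss.* Each step of (1) multiplies $\Phi\beta_t-Y_D$ by $I-\tau\Phi\Phi^\top/n$. With $J=(I-\tau\Phi\Phi^\top/n)^{2T}$, it follows that

$$j_{\vartheta,\beta}(D)=\frac1{2n}(\Phi\beta-Y_D)^\top J(\Phi\beta-Y_D)=\tfrac12\beta^\top Q\beta-v^\top\beta+c.$$

The coefficients $Q=H(I-\tau H)^{2T}$, $v=\Phi^\top JY_D/n$, and $c=Y_D^\top JY_D/(2n)$ depend only on $(\vartheta,D)$. We have $0\preceq J\preceq I$, and $\lambda(1-\tau\lambda)^{2T}\le\lambda e^{-2\tau T\lambda}\le1/(2e\tau T)$ for $\lambda\in[0,1]$. Consequently,

$$0\preceq Q\preceq qI,\qquad\|v\|\le B_y,\qquad0\le c\le\frac{B_y^2}2,\qquad\text{where }q=\min\Big\{1,\frac1{2e\tau T}\Big\}.\tag{11}$$

*Symmetrization.* Let $D_1',\dots,D_M'$ be the support sets of $M$ independent fresh tasks. Then $\mathcal R_{\rm across}=\mathbb E\frac1M\sum_m[\widehat j(D_m')-\widehat j(D_m)]$. Fix a net $\vartheta_1,\dots,\vartheta_N$ as in the definition of $N$. By (A3), replacing $\widehat\vartheta$ by a nearest net point costs at most $2/\sqrt M$. Hence

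$$\mathcal R_{\rm across}\le\frac2{\sqrt M}+\mathbb E\max_{l\le N}\sup_{\|\beta\|\le R_0}\frac1M\sum_m\big[j_{\vartheta_l,\beta}(D_m')-j_{\vartheta_l,\beta}(D_m)\big].$$

Exchanging $D_m$ and $D_m'$ preserves the joint law of these datasets. We may therefore multiply the $m$th bracket by an independent uniform sign $\omega_m$. Define

$$\bar Q_l=\frac1M\sum_m\omega_m\big[Q(\vartheta_l,D_m')-Q(\vartheta_l,D_m)\big],$$

and define $\bar v_l$ and $\bar c_l$ in the same way. Maximizing over $\beta$ gives

$$\mathcal R_{\rm across}\le\frac2{\sqrt M}+\frac{R_0^2}2\,\mathbb E\max_l\|\bar Q_l\|+R_0\,\mathbb E\max_l\|\bar v_l\|+\mathbb E\max_l\bar c_l.\tag{12}$$

*The three maxima.* Condition on the datasets. By (11), the differences defining $\bar Q_l$, $\bar v_l$, and $\bar c_l$ have norms at most $q$, $2B_y$, and $B_y^2/2$. Lemma A.1 with $d=p$ bounds the matrix term in (12) by

$$\frac{R_0^2q}2\sqrt{\frac{2\log(2pN)}M}\le\frac{R_0^2\sqrt{2\log(2p)}}{4e\tau T\sqrt M}+R_0^2\sqrt{\frac{\log N}M}.$$

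If $N\ge2$, then $\log(2N)\le2\log N$, and Lemma A.1 with $d=1$ bounds the last two terms of (12) together by $(4R_0B_y+B_y^2)\sqrt{(\log N)/M}$. If $N=1$, they total at most $2R_0B_y/\sqrt M$, because $\mathbb E\|\bar v_1\|^2\le4B_y^2/M$ and $\mathbb E\bar c_1=0$. Since $R_0^2+4R_0B_y+B_y^2\le(R_0+2B_y)^2$, the claim holds in both cases. □

**Lemma 6** (Optimization error). $\mathcal O\le\mathcal P/(4e\tau T)$.

*Proof.* Let $\widehat\beta_m$ be the minimizer of $\widehat L_{D_m}$ nearest to $\widehat\beta_0$. Then $x=\widehat\beta_0-\widehat\beta_m$ lies in the range of $H_m$, and $\beta_{m,t}-\widehat\beta_m=(I-\tau H_m)^tx$. By (11),

$$\widehat j(D_m)-\widehat L_{D_m}(\widehat\beta_m)=\tfrac12x^\top H_m(I-\tau H_m)^{2T}x\le\frac{\|x\|^2}{4e\tau T}.$$

By (A4),

$$\|\widehat\beta_0-\beta_{m,E}\|=\big\|[I-(I-\tau H_m)^E]x\big\|\ge[1-(1-\tau\mu)^E]\,\|x\|.$$

Combine the two inequalities, average over $m$, and take expectations. □

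*Proof of Theorem 2.* Substituting Lemmas 4, 5, and 6 into (8) gives (3). □
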